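# Semidefinite Hierarchies on Non-Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a semidefinite hierarchy we mean a countable family of semidefinite relaxations chosen independently of the polynomial being minimized. It is shown that one explicit variant of Lasserre's hierarchy is universal for global optimization: it converges on every affinely invariant class of real polynomials on which some hierarchy converges. These classes are characterized by a local sums of squares condition at infinity. A hierarchy converging for all real polynomials of degree $\le 2d$ on $\mathbb R^n$ exists if and only if $n\le2$, $d=1$ or $(n,2d)=(3,4)$. On a semialgebraic set, a hierarchy converging for all real polynomials exists if and only if the set has dimension at most two outside some ball.

On a compact set, Lasserre's method [12] approximates the minimum of any polynomial by semidefinite programs in which that polynomial enters linearly. On a non-compact set the method may fail. Marshall [14] restored convergence for polynomials which are stably bounded from below, by reducing to the compact case. On $\mathbb R^n$ these are the polynomials with positive definite leading form. He ended by asking when his reduction is needed, and by expressing doubts about numerical procedures in the unstable case.

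Later methods for non-compact sets each make a concession. Some assume positivity at infinity [9], and some perturb the objective [13]. Others put the objective or its gradient into the constraints [10] [16] [21]. They thereby give up linearity in the objective, which is what allows its coefficients to be unknowns of the semidefinite program. In this paper we determine what can be achieved when the relaxations are fixed in advance but are otherwise arbitrary.

The closest earlier result is Scheiderer's theorem [20] that, outside Hilbert's cases, no single relaxation is exact. This does not settle the question for hierarchies. For example, the nonnegative sextics in two variables are captured by a sequence of relaxations [19], though not by one. Scheiderer's argument gives a necessary condition in terms of power series. Our main step is to show that a certificate which survives small affine changes of coordinates descends to a polynomial identity. This gives a condition which is sufficient as well as necessary.

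In Section 1 we define relaxations and hierarchies. In Section 2 we describe a subdivided form of Lasserre's method and state the main result: on affinely invariant classes of polynomials on $\mathbb R^n$, it converges whenever any hierarchy does. The descent argument is in Section 3. In Section 4 we find the dimensions and degrees in which a hierarchy can converge for all real polynomials on $\mathbb R^n$. They are Hilbert's cases with one more variable. Section 5 treats arbitrary semialgebraic sets.

## 1 Semidefinite Lower Bounds for a Polynomial

Write $\mathbb R[\underline x]=\mathbb R[x_1,\dots,x_n]$. For $d\ge1$ let $P_d$ be the space of polynomials of degree $\le2d$. Fix a non-empty semialgebraic set $K\subseteq\mathbb R^n$ and put $f^*=\inf_Kf$. Standard facts on semialgebraic sets are taken from [2].

A *relaxation* on $K$ is a set of polynomials, all nonnegative on $K$, of the form
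$$C=\{f_y\mid y\in\mathbb R^k,\ \Lambda(y)\succeq0\},$$
where $y\mapsto f_y$ is an affine map into some $P_d$ and $\Lambda$ is an affine map into a space of real symmetric matrices. Sets of this form are preserved by finite intersections, sums and linear preimages. A *hierarchy* $\mathcal H$ is a countable family of relaxations. It *certifies* the polynomials in their union, and it yields the lower bound
$$f^{\mathcal H}=\sup\{\lambda\in\mathbb R\mid \mathcal H\text{ certifies }f-\lambda\}\le f^*.$$
We say that $\mathcal H$ *converges* for $f$ if $f^{\mathcal H}=f^*$. It *converges finitely* if $f^*=-\infty$ or $\mathcal H$ certifies $f-f^*$. Replacing each $C$ by $C+[0,\infty)$ does not change $f^{\mathcal H}$, and we do this when convenient.

Truncated quadratic modules and preorderings are relaxations. So are their variants with fixed denominators, with auxiliary variables, or modulo an ideal as in [14]. Moment relaxations are covered by passing to the dual cone. Nothing is assumed about size or computability.

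The first lemma is the factorization theorem of [7], with square roots taken as in [6]. For a matrix $\Phi$, $\|\Phi\|^2$ denotes the sum of the squares of its entries.

**Lemma 1.1** *If $C$ is a relaxation on $K$, there are semialgebraic matrix valued functions $U$ on $K$ and $W$ on $C$ with $f(x)=\|U(x)W(f)\|^2$ for all $f\in C$, $x\in K$.*

**Proof** Assume $C\neq\varnothing$. Restrict $y$ to the affine hull of the feasible set, and restrict $\Lambda(y)$ to the range of $\Lambda$ at a relative interior point. The constraint is then strictly feasible. For $x\in K$ the affine function $y\mapsto f_y(x)$ is nonnegative on the feasible set. By semidefinite duality it equals $\operatorname{Tr}(Q(x)\Lambda(y))+c(x)$ with $Q(x)\succeq0$ and $c(x)\ge0$. Absorb $c(x)$ into an extra $1\times1$ block. Choose $Q(x)$ semialgebraically in $x$, and a feasible $y$ with $f_y=f$ semialgebraically in $f$. Take $U=Q^{1/2}$ and $W=\Lambda(y)^{1/2}$. ∎

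The second lemma is a standard form of Puiseux's theorem with parameters.

**Lemma 1.2** *Let $\phi$ be a semialgebraic matrix valued function on $(0,\infty)\times\mathbb R^k$. There are integers $N\ge1$, $\mu\ge0$ and a non-zero polynomial $\Delta$ such that, whenever $q\in\mathbb R^k$ and $\Delta(q)\ne0$, the function $t^\mu\phi(t^N,y)$, $t>0$, extends analytically to a neighbourhood of $(0,q)$.*

**Proof** It suffices to treat one entry. There are non-zero polynomials $P(\tau,y,T)$ and $R(\tau,y)$, with $P$ squarefree, such that $\phi$ is continuous and $P(\tau,y,\phi)=0$ where $R\neq0$. We may assume that the leading coefficient and the discriminant of $P$ in $T$ divide $R$. Write $R=\tau^aR_1$ with $\Delta(y):=R_1(0,y)\not\equiv0$.

If $\Delta(q)\ne0$, take a complex polydisc about $(0,q)$ on which $R_1\ne0$. Off $\tau=0$ the roots of $P$ form an unramified cover. After the substitution $\tau=t^N$, $N=(\deg_TP)!$, they are single valued. After multiplication by $t^{aN}$ they are locally bounded, so they extend holomorphically. By continuity, $\phi(t^N,y)$ agrees with one root on the connected set of real points with $t>0$. ∎

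## 2 A Subdivided Form of Lasserre's Method

In this section and the next, $K=\mathbb R^n$, and $G$ is the group of invertible affine maps of $\mathbb R^n$.

If $p$ is a real point of a real affine variety $Z$, denote by $\Sigma_p(Z)$ the set of finite sums
$$\sum w_iq_i^2,\qquad w_i,q_i\in\mathbb R[Z],\quad w_i(p)>0.$$
Let $Z_\infty$ be the cylinder $x_1^2+\dots+x_n^2=1$ in the space with coordinates $(t,x)$. For $f\in P_d$ and $N\geq1$ define the polynomial
$$f_{d,N}(t,x)=t^{2dN}f(x/t^N).$$
We say that $f$ is *locally sos at the point* $a\in\mathbb R^n$ if $f\in\Sigma_a(\mathbb R^n)$. It is *locally sos in the direction* $\theta$, where $\|\theta\|=1$, if $f_{d,N}\in\Sigma_{(0,\theta)}(Z_\infty)$ for some $d$ and $N$. This condition persists when $d$ is increased. We say that $f$ is *locally sos* if it is so at every point and in every direction.

We now define a hierarchy $\mathcal L$. Let $\beta$ stand for a polynomial $\rho^2-\|\cdot-c\|^2$ with $\rho$ and $c$ rational, and $\sigma_0,\sigma_1$ for sums of squares. There are two kinds of *charts*.

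- A finite chart is a ball $\{\beta\ge0\}$ in $\mathbb R^n$. It covers its own points. Its test is $f=\sigma_0+\sigma_1\beta$.
- A chart at infinity is a ball $\{\beta\ge0\}$ in $\mathbb R^{n+1}$ together with an integer $N\geq1$. It covers the points $x/t^N$ with $t>0$, $\|x\|=1$, $\beta(t,x)\ge0$. Its test is $f_{d,N}\equiv\sigma_0+\sigma_1\beta$ modulo $\|x\|^2-1$.

Fix $d$, $k$ and finitely many charts covering $\mathbb R^n$. The $f\in P_d$ which pass all the tests with $\deg\sigma_i\le2k$ form a relaxation. Let $\mathcal L$ be the countable family of these relaxations.

We use Putinar's theorem [17]: if a finite set $S$ of polynomials contains one of the form $\beta$, then every polynomial strictly positive on $\{g\ge0,\ g\in S\}$ lies in the quadratic module generated by $S$.

**Proposition 2.1** *If $f$ is locally sos, then $\mathcal L$ certifies $f$.*

**Proof** For each $\theta$ write $f_{d,N}=\sum w_iq_i^2$ on $Z_\infty$. Choose a rational ball, with $(0,\theta)$ in its interior, on whose intersection with $Z_\infty$ all $w_i$ are positive. By Putinar's theorem applied to the $w_i$, $f$ passes the test of this chart. Finitely many of these interiors cover $\{0\}\times S^{n-1}$, and we may use the same $d$ for all of them. The corresponding charts cover the complement of a compact set. Cover that set by finitely many finite charts in the same way. ∎

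**Theorem 2.2** *For $f\in\mathbb R[\underline x]$ the following are equivalent:*

(1) *Some relaxation on $\mathbb R^n$ contains $f\circ\gamma$ for all $\gamma$ in a non-empty open subset of $G$.*

(2) *$f\circ\gamma$ is locally sos for every $\gamma\in G$.*

(3) *$\mathcal L$ certifies $f\circ\gamma$ for every $\gamma\in G$.*

(4) *Some hierarchy on $\mathbb R^n$ certifies $f\circ\gamma$ for every $\gamma\in G$.*

**Proof** (1) $\Rightarrow$ (2). Condition (1) is unchanged if $f$ is replaced by $f\circ\gamma$, so this is Proposition 3.2 below. (2) $\Rightarrow$ (3) is Proposition 2.1, and (3) $\Rightarrow$ (4) is trivial. (4) $\Rightarrow$ (1). The countably many semialgebraic sets $\{\gamma\mid f\circ\gamma\in C\}$ cover $G$, so one of them has an interior point. ∎

**Theorem 2.3** *Let $\mathcal F\subseteq\mathbb R[\underline x]$ be invariant under $G$. The following are equivalent:*

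(1) *Some hierarchy on $\mathbb R^n$ converges for every $f\in\mathcal F$.*

(2) *$\mathcal L$ converges for every $f\in\mathcal F$.*

(3) *For all $f\in\mathcal F$ and $\lambda<f^*$, $f-\lambda$ is locally sos in every direction.*

*Moreover, if some hierarchy converges finitely for every $f\in\mathcal F$, then so does $\mathcal L$.*

**Proof** (1) $\Rightarrow$ (3). The hierarchy certifies $(f-\lambda)\circ\gamma$ for all $\gamma$, so Theorem 2.2 applies. (3) $\Rightarrow$ (2). Being strictly positive, $f-\lambda$ is locally sos at every point. Now use Proposition 2.1. (2) $\Rightarrow$ (1) is trivial. The last assertion is Theorem 2.2 applied to $f-f^*$. ∎

The comparison extends to the case where there is a gap.

**Corollary 2.4** *Let $\mathcal H$ be a hierarchy on $\mathbb R^n$ and let $f\in\mathbb R[\underline x]$. For all $\gamma$ outside a countable union of proper algebraic subsets of $G$,*
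$$(f\circ\gamma)^{\mathcal H}\le\inf_{\gamma'\in G}(f\circ\gamma')^{\mathcal L}\le (f\circ\gamma)^{\mathcal L}.$$

**Proof** Consider the semialgebraic sets $\{\gamma\mid f\circ\gamma-\lambda\in C\}$, for $C\in\mathcal H$ and $\lambda\in\mathbb Q$. Those with empty interior lie in proper algebraic subsets. If $\gamma$ avoids them, then $f-\lambda$ satisfies Theorem 2.2 (1) for each rational $\lambda<(f\circ\gamma)^{\mathcal H}$. ∎

Some genericity is needed here, since any countable set of nonnegative polynomials can be added to a hierarchy by hand.

**Example 2.5** Being locally sos is stronger than being a sum of squares of power series. The following is modelled on Benoist's construction of non-real bad points [1]. In $\mathbb R[w,y,z]$ put $x=1+w^2$, $a=x^3-yz$, $b=y^2-xz$, $c=x^2y-z^2$ and
$$f=\frac{a^2+bc}{x}+b^2+c^2=x^5+xy^3+z^3-3x^2yz+b^2+c^2 .$$
Since $x\ge1$, $f$ is a sum of three squares of analytic functions on $\mathbb R^3$. It vanishes on the irreducible curve $\Gamma$ given by $(x,y,z)=(s^3,s^4,s^5)$, $w^2=s^3-1$.

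Suppose $f=\sum w_iq_i^2$, with all $w_i$ positive at a real point of $\Gamma$. The $q_i$ vanish on an arc of $\Gamma$, hence on $\Gamma$. At the complex point $(w,y,z)=(\sqrt{-1},0,0)$ the functions $x,y,z$ are local coordinates, and a function vanishing on $\Gamma$ has order $\ge2$. So $f$ has order $\geq4$ there, contradicting the term $z^3$. By Theorem 2.2, no hierarchy certifies all the affine transforms of $f$.

## 3 Descent of Certificates

In this section varieties are complex, and *generic* means outside a proper Zariski closed subset. We begin with an irreducibility statement of Bertini type.

**Lemma 3.1** *Let a connected algebraic group $\mathbf G$ act on an irreducible variety $X$, and suppose $X\times X$ has an open orbit $O$ with connected stabilizers. Let $Y$ and $V$ be irreducible, let $\pi\colon Y\to X$ be étale, and let $\nu\colon V\to X$ be a morphism such that $\nu(V)\times\nu(V)$ meets $O$. Then*
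$$T_\gamma=\{(v,y)\mid\gamma\nu(v)=\pi(y)\}$$
*is irreducible for generic $\gamma\in\mathbf G$.*

**Proof** Let $T\to\mathbf G$ be the family of the $T_\gamma$. Let $T'$ be the open subset of $T\times_{\mathbf G}T$ where $(\nu(v_1),\nu(v_2))\in O$. The map $\mathbf G\times O\to O\times O$, $(\gamma,o)\mapsto(o,\gamma o)$, is smooth and surjective with irreducible fibres. Now $T'$ is its pullback to a non-empty open subset of $V^2\times Y^2$. Thus $T'$ is irreducible. Also $T'$ is dense in $T\times_{\mathbf G}T$, because the latter is étale over $\mathbf G\times V^2$.

It follows that $T_\eta\times_\eta T_\eta$ is irreducible, where $\eta$ is the generic point of $\mathbf G$. The Galois group therefore acts transitively on ordered pairs of geometric components of $T_\eta$, so there is only one component. Geometric irreducibility extends from $\eta$ to an open subset of $\mathbf G$. ∎

**Proposition 3.2** *Suppose a relaxation $C$ on $\mathbb R^n$ contains $f\circ\gamma^{-1}$ for all $\gamma$ in a non-empty open set $\Omega\subseteq G$. Then $f$ is locally sos.*

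**Proof** Let $f\in P_d$. Put $X=\mathbb C^{n+1}$ and $A=\mathbb C[t,\underline x]$. We treat two cases together.

(a) A direction $\theta$ is given. Put $p=(0,\theta)$ and $Z=Z_\infty$. The integer $N$ is chosen in Step 1.

(b) A point $a$ is given. Put $p=(1,a)$, $Z=\{t=1\}$ and $N=1$.

We must show that $h:=f_{d,N}$ lies in $\Sigma_p(Z)$. Let $\ell$ be the line $\mathbb Cp$ and let $\mathfrak l\subset A$ be its ideal. Put $\xi=x/t^N$. The affine map $\gamma(\xi)=R\xi+b$ acts on $X$ by $\gamma(t,x)=(t,Rx+t^Nb)$. The points $\gamma p$, $\gamma\in\Omega$, do not depend on $N$, and they fill an open subset of the real hyperplane $t=t(p)$.

*Step 1. Analytic certificates.* Take $U,W$ from Lemma 1.1. Shrink $\Omega$ so that $W_\gamma:=W(f\circ\gamma^{-1})$ is continuous in $\gamma$. In case (a) apply Lemma 1.2 to $U(x/\tau)$; this determines $N$. In case (b) use that $U$ is analytic on a dense open set. After shrinking $\Omega$ again we get a polydisc $\Pi$, with real centre on $t=t(p)$ and containing every $\gamma p$, to which
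$$\tilde U=t^{dN}U(x/t^N)$$
extends meromorphically, with $t^\mu\tilde U$ holomorphic for some $\mu$. In case (b) we take $\Pi$ disjoint from $t=0$.

We have $\|\tilde UW_\gamma\|^2=h\circ\gamma^{-1}$. The Laurent coefficients in $t$ are real on real points, so poles cannot cancel in this sum of squares. Hence $\tilde UW_\gamma$ is holomorphic. Let $\mathcal O$ be the ring of holomorphic germs on $X$ at $p$. Then
$$h=\|\Phi_\gamma\|^2,\qquad \Phi_\gamma:=(\tilde UW_\gamma)\circ\gamma. \tag{1}$$
The entries of $\Phi_\gamma$ are real germs in $\mathcal O$, and their Taylor coefficients are continuous in $\gamma\in\Omega$.

*Step 2. An étale cover independent of $\gamma$.* Let $\mathbb F$ be the field of meromorphic functions on $\Pi$ generated over $\mathbb C$ by the $\xi_i$ and the entries of $t^{-dN}\tilde U$. It is finite over $\mathbb C(\xi)$, and $t$ is transcendental over it. Let $\bar B$ be the integral closure of $A$ in $\mathbb F(t)$, and let $\pi\colon\bar Y\to X$ be the corresponding finite map. Then $\bar B[1/t]=\bar B_0[t,1/t]$, where $\bar B_0$ is the integral closure of $\mathbb C[\xi]$ in $\mathbb F$. The automorphisms $t\mapsto ct$ of $\mathbb F(t)$ over $\mathbb F$ preserve $A$. So they preserve $\bar B$, which is therefore graded by degree in $t$.

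Elements of $\bar B$ are integral over $A$, hence holomorphic on $\Pi$. They define a holomorphic section $s\colon\Pi\to\bar Y$ of $\pi$. A normal variety is analytically irreducible at each point, so $s$ is a local inverse of $\pi$. Thus $\pi$ is étale along $s(\Pi)$.

In case (a), let $D$ be the component of $\{t=0\}\subset\bar Y$ containing $s(\Pi\cap\{t=0\})$. Consider the other components, the non-étale locus of $\pi$, and the locus where some entry of $t^\mu\tilde U$ is not regular. These closed sets are $\mathbb C^*$-stable and do not contain $D$. Choose a homogeneous $e\in\bar B$ vanishing on all of them but not identically on $D$. In case (b), choose a non-zero homogeneous $e$, divisible by $t$, vanishing on the last two loci.

Put $B=\bar B[1/e]$ and $Y=\operatorname{Spec}B$. Then:

- $B$ is étale over $A$.
- $Y\cap\{t\ne0\}=\mathbb C^*\times Y_0$, with $Y_0$ irreducible and étale over $\xi$-space.
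- In case (a), $Y\cap\{t=0\}$ is irreducible and étale over $x$-space.
- The entries of each $\tilde UW_\gamma$ lie in $B$. Indeed they lie in $B[1/t]$, and in case (a) they have no pole along $D$.

The function $e$ does not vanish identically on $\Pi\cap\{t=t(p)\}$. In case (b) this follows from homogeneity. Shrink $\Omega$ a last time so that $e(\gamma p)\ne0$ for all $\gamma\in\Omega$. Then $B_\gamma:=\{b\circ\gamma\mid b\in B\}$ is an étale $A$-subalgebra of $\mathcal O$ containing the entries of $\Phi_\gamma$. It corresponds to the map $\gamma^{-1}\pi\colon Y\to X$.

*Step 3. General position.* We claim:

(i) Any given complex point $z$ of $Z$ lies in the image of $\operatorname{Spec}B_\gamma$ for generic $\gamma$.

(ii) If $V$ is irreducible and $\nu\colon V\to X$ satisfies $p\in\nu(V)\not\subseteq\ell$, then $V\times_X\operatorname{Spec}B_\gamma$ is irreducible for generic $\gamma$.

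The orbit of $z$ under the complex affine group is either a hyperplane $t=c\ne0$ or, in case (a), the set $\{t=0\}\setminus\{0\}$. The open set $\pi(Y)$ meets it. This proves (i).

For (ii), suppose first that $t\circ\nu\not\equiv0$. Since étale maps are open, it suffices to prove irreducibility over the part of $V$ where $t\ne0$. The map $\xi\circ\nu$ is not constant. Otherwise $\nu(V)$ would lie on a curve $x=t^N\xi_0$, and such a curve contains $p$ only in case (b), when it is $\ell$. The affine group is transitive on pairs of distinct points, with connected stabilizers. So Lemma 3.1 applies to $\xi\circ\nu$ and $Y_0$.

If $t\circ\nu\equiv0$, we are in case (a), and $\nu(V)$ contains two linearly independent vectors. The group acts on $\{t=0\}$ through $\mathrm{GL}_n(\mathbb C)$. It is transitive on independent pairs, with connected stabilizers. So Lemma 3.1 applies to $\nu$ and $Y\cap\{t=0\}$.

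*Step 4. The ideal of the certificates.* Let $J\subseteq\mathcal O$ be generated by the entries of all $\Phi_\gamma$, $\gamma\in\Omega$. Finitely many, say $\Phi_{\gamma_1},\dots,\Phi_{\gamma_k}$, suffice. Put
$$B'=B_{\gamma_1}\otimes_A\dots\otimes_AB_{\gamma_k}.$$
The natural map $B'\to\mathcal O$ determines a point $y'$ of $\operatorname{Spec}B'$ over $p$.

Take a primary decomposition of the ideal of $B'$ generated by the entries of the $\Phi_{\gamma_i}$. Let $J'$ be the intersection of those components whose variety contains $y'$ and does not map into $\ell$. If there are none, put $J'=B'$. Each omitted component contains a power of $\mathfrak l$ or an element invertible in $\mathcal O$. So for some $r$,
$$\mathfrak l^rJ'\mathcal O\subseteq J\subseteq J'\mathcal O. \tag{2}$$
Let $I$ be the preimage of $J'$ in $A$.

Take a generic $\gamma\in\Omega$. Put $B''=B'\otimes_AB_\gamma$, and let $\mathfrak n$ be the maximal ideal determined by $B''\to\mathcal O$. If $\mathfrak p$ is an associated prime of $B'/J'$, then $B''/\mathfrak pB''$ is étale over a domain, hence reduced. By (ii) it is a domain. By flat base change [15, Theorem 23.2], the associated primes of $B''/J'B''$ are these ideals $\mathfrak pB''$, and they all lie in $\mathfrak n$. The map $B''_{\mathfrak n}\to\mathcal O$ induces an isomorphism of completions, so it is faithfully flat. Hence the second map in
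$$B_\gamma/IB_\gamma\longrightarrow B''/J'B''\longrightarrow\mathcal O/J'\mathcal O$$
is injective. So is the first, which is the injection $A/I\to B'/J'$ tensored with the flat algebra $B_\gamma$.

By (2), the entries of $\Phi_\gamma$ therefore lie in $IB_\gamma$ for generic $\gamma\in\Omega$. Such $\gamma$ are dense in $\Omega$. By continuity of Taylor coefficients and Krull's intersection theorem, the entries of $\Phi_\gamma$ lie in $I\mathcal O$ for every $\gamma\in\Omega$. Thus
$$\mathfrak l^rI\mathcal O\subseteq J\subseteq I\mathcal O. \tag{3}$$
Also (1) gives $h\in I^2B_\gamma$ for generic $\gamma$. By (i) and faithful flatness,
$$h\in I^2A_z\quad\text{for every complex point }z\text{ of }Z. \tag{4}$$

*Step 5. A polynomial certificate.* Restrict everything to $Z$. From now on $\mathcal O$ is the ring of germs on $Z$ at $p$, and $I$, $J$ denote the images of the previous ideals in $\mathbb C[Z]$ and $\mathcal O$. Let $\mathfrak m\subset\mathbb C[Z]$ be the ideal of $p$. Since $\ell$ meets $Z$ transversally at $p$, (3) becomes $\mathfrak m^rI\mathcal O\subseteq J\subseteq I\mathcal O$.

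Let $I_1$ be the preimage of $J$ in $\mathbb C[Z]$. It contains $\mathfrak m^rI$. Since $I\mathcal O=I+\mathfrak m^rI\mathcal O$, it follows that $J=I_1\mathcal O$. At each point $z\ne p$, (4) shows that $h$ lies in $I_1^2$ locally. At $p$ the same follows from $h\in J^2$ and faithful flatness. So $h\in I_1^2$.

As $J$ is generated by real germs, $I_1$ is generated by the entries of a vector $q$ over $\mathbb R[Z]$. Thus $h=q^TQ_0q$ with $Q_0$ symmetric over $\mathbb R[Z]$.

Averaging (1) over $\gamma_1,\dots,\gamma_k$ gives $h=\psi^T\psi$, where the entries of $\psi$ are real germs generating $J$. Write $\psi=Sq$ and $q=T\psi$ with real analytic matrices $S,T$. Then
$$h=q^TQq,\qquad Q:=S^T(1-\epsilon T^TT)S+\epsilon1,$$
and $Q(p)$ is positive definite for small $\epsilon>0$. The matrix $Q-Q_0$ solves the linear equation $q^TEq=0$ in the unknown symmetric matrix $E$. By flatness it is a combination of solutions over $\mathbb R[Z]$, with real germs as coefficients. Replace these coefficients by their values at $p$. This gives a symmetric $Q_1$ over $\mathbb R[Z]$ with $h=q^TQ_1q$ and $Q_1(p)=Q(p)$.

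Since $Q_1(p)$ is positive definite, we can write $Q_1(p)=\sum c_iv_iv_i^T$ with all $c_i>0$ and with the $v_iv_i^T$ spanning the symmetric matrices. Then $Q_1=\sum w_iv_iv_i^T$ with $w_i\in\mathbb R[Z]$ and $w_i(p)=c_i$. Hence $h=\sum w_i(v_i^Tq)^2\in\Sigma_p(Z)$. ∎

## 4 Global Optimization Without Stability

If the leading form of $f$ is positive definite, of degree $2d$, then $(f-\lambda)_{d,1}$ is positive at each $(0,\theta)$. So $\mathcal L$ converges for the stably bounded polynomials of [14]. We now see how far this assumption can be relaxed. The positive results rest on the following known theorems.

(A) [18, Corollary 3.17] Let $T$ be a finitely generated preordering on a real affine variety, describing a compact set. Suppose $h$ is nonnegative on this set and has finitely many zeros in it. If $h$ is a sum of squares in the completed local ring at each of these zeros, then $h\in T$.

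(B) [19, Corollary 3.4] On a non-singular real affine surface whose set of real points is compact, every nonnegative polynomial is a sum of squares.

(C) A nonnegative real analytic germ in $k$ variables, vanishing at the origin with Hessian of rank $\ge k-2$, is a sum of squares of analytic germs. The splitting lemma reduces this to the case $k=2$, proved in [3].

(D) [5] A nonnegative quartic form in four variables with infinitely many real projective zeros is a sum of squares.

**Proposition 4.1** *Suppose $f$ is bounded below on $\mathbb R^n$, its leading form has finitely many zeros on the unit sphere, and the Hessian of that form has rank $\ge n-2$ at each of them. Then $f^{\mathcal L}=f^*$.*

**Proof** We may assume $f$ is non-constant, of degree $2d$. For $\lambda<f^*$, the polynomial $h=(f-\lambda)_{d,1}$ is nonnegative on $Z_\infty$ and positive where $t\neq0$. So it has finitely many real zeros, and (C) applies at each. By (A), $h=\sigma_0+\sigma_1(1-t^2)$ on $Z_\infty$. Now use Proposition 2.1. ∎

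For negative results we use a direct obstruction, which also applies to sets other than $\mathbb R^n$. It moves Scheiderer's generic point argument [20] to infinity. Substitution of powers of the variables plays a related role in [4].

**Proposition 4.2** *Suppose $K$ contains $\{(zb,z)\mid b\in O,\ z\ge z_0\}$, where $O\subseteq\mathbb R^{n-1}$ is open and non-empty. For each relaxation $C$ on $K$ there is a non-zero polynomial $\Delta$ with the following property. If $a\in O$, $\Delta(a)\ne0$ and $0\neq f\in C$, then the leading coefficient of $f(u+az,z)$ as a polynomial in $z$ is a sum of squares in $\mathbb R[u_1,\dots,u_{n-1}]$.*

**Proof** Take $U,W$ from Lemma 1.1 and extend $U$ by zero outside $K$. Apply Lemma 1.2 to $\phi(\tau,b)=U(b/\tau,1/\tau)$, and put $z=t^{-N}$. For each $u$ and small $t>0$, the point $(u+az,z)$ lies in $K$, and
$$U(u+az,z)W(f)=\phi(t^N,a+t^Nu)W(f)=\sum_{j\ge-\mu}c_j(u)t^j,$$
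where the $c_j$ are real polynomial matrices. If $c_j$ is the first non-zero one, the leading coefficient in question is $\|c_j(u)\|^2$. ∎

For a hierarchy there are countably many polynomials $\Delta$. So almost every $a\in O$ works for all its relaxations at once. We call such $a$ *general*.

We apply this to the polynomials of Motzkin and of Choi and Lam,
$$m=1+u_1^4u_2^2+u_1^2u_2^4-3u_1^2u_2^2,\qquad m'=1+u_1^2u_2^2+u_2^2u_3^2+u_3^2u_1^2-4u_1u_2u_3 .$$
Both are nonnegative, and neither becomes a sum of squares when a constant is added. Indeed, by the Newton polytope, the polynomials being squared could involve only $1,u_1u_2,u_1^2u_2,u_1u_2^2$ in the first case and $1,u_1u_2,u_2u_3,u_3u_1$ in the second. These cannot produce the negative term.

**Theorem 4.3** *A hierarchy on $\mathbb R^n$ converging for every $f\in P_d$ exists if and only if*
$$n\le2,\qquad d=1\qquad\text{or}\qquad(n,2d)=(3,4).$$
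*In these cases $\mathcal L$ converges finitely for every $f\in P_d$. In all other cases, for each hierarchy $\mathcal H$ there is a nonnegative $f\in P_d$ with $f^{\mathcal H}=-\infty$.*

**Proof** Outside the listed cases, either $n\ge3$ and $2d\ge6$, or $n\ge4$ and $2d\ge4$. Take $g=m$ or $g=m'$ accordingly, regarded as a polynomial in $n-1$ variables. For general $a$ put
$$f=g(x_1-a_1x_n,\dots,x_{n-1}-a_{n-1}x_n).$$
Then $f(u+az,z)-\lambda=g(u)-\lambda$ is never a sum of squares. By Proposition 4.2, $f^{\mathcal H}=-\infty$.

In the listed cases, let $f\in P_d$ be nonnegative and let $F$ be its homogenization of degree $2d$. We claim that $F$ is a sum of squares modulo the ideal of the sphere $S^n$. This is clear if $n=1$ or $d=1$, and it follows from (B) if $n=2$.

The case $(3,4)$ is essentially Benoist's result that quartics in three variables have no bad points [1]. By (D) we may assume that $F$ has finitely many zeros on $S^3$. At such a zero, $F$ is a positive unit times a nonnegative polynomial of degree $\le4$ in three local coordinates. If its Hessian is non-zero, (C) applies. Otherwise its cubic part vanishes too, so it is a ternary quartic form, and a sum of squares by Hilbert's theorem. Now (A) proves the claim.

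Bounding the degrees of the squares gives a hierarchy converging finitely on $P_d$. By Theorem 2.3, so does $\mathcal L$. ∎

**Examples 4.4** Take $n=3$, with coordinates $x,y,z$, and any hierarchy $\mathcal H$.

(1) Coercivity is no substitute for stability. The polynomial
$$f_a=z^4m(x-a_1z,\,y-a_2z)+x^2+y^2+z^2$$
is at least $x^2+y^2+z^2$, and it has a unique, non-degenerate minimizer. The leading coefficient of $f_a(u+az,z)-\lambda$ is $m(u)$. So $f_a^{\mathcal H}=-\infty$ for general $a$.

(2) The rank condition in Proposition 4.1 cannot be dropped. For small $\epsilon>0$, $g=m+\epsilon(u_1^6+u_2^6)$ lies outside the closed cone of sums of squares. So $f=g(x-a_1z,y-a_2z)$ satisfies $f^{\mathcal H}<0\le f^*$ for general $a$. Its leading form has just two zeros on the sphere.

(3) If a relaxation on $\mathbb R^3$ has rational data, then $U$ and $\Delta$ can be defined over the real algebraic numbers. By the Lindemann–Weierstrass theorem, $e$ and $e^{\sqrt2}$ are algebraically independent. So no such relaxation gives a finite lower bound for $m(x-ez,\,y-e^{\sqrt2}z)$.

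## 5 Arbitrary Semialgebraic Sets

**Theorem 5.1** *For a non-empty semialgebraic set $K\subseteq\mathbb R^n$ the following are equivalent:*

(1) *Some hierarchy on $K$ converges for every $f\in\mathbb R[\underline x]$.*

(2) *Some hierarchy on $K$ gives a finite lower bound for every $f\in\mathbb R[\underline x]$ which is coercive on $\mathbb R^n$.*

(3) *Outside some ball, $K$ has dimension at most two.*

**Proof** (1) $\Rightarrow$ (2) is clear.

(2) $\Rightarrow$ (3). Suppose (3) fails. Then $K$ contains an unbounded semialgebraic smooth manifold $E$ of dimension $\ge3$. For large $z$ choose $c(z)\in E$, semialgebraic and smooth in $z$, with $\|c(z)\|^2=z$. Let $h_1,\dots,h_k$ generate the ideal of polynomials vanishing on this arc.

For large $z$, $c(z)$ is a non-singular point of the Zariski closure of the arc. So the common kernel of the $dh_i$ at $c(z)$ is spanned by $c'(z)$, and $d\|x\|^2$ does not vanish on this vector. After renumbering, the restriction of $(h_1,h_2,\|x\|^2)$ to $E$ is therefore a submersion at $c(z)$ for all large $z$. Its image contains $[-\rho(z),\rho(z)]^2\times\{z\}$ for a positive semialgebraic function $\rho$. For some $j$ we have $\rho(z)\ge z^{-j}$ when $z$ is large. Put
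$$\Psi=\bigl(\|x\|^{2j+2}h_1,\ \|x\|^{2j+2}h_2,\ \|x\|^2\bigr).$$
Then $\Psi(K)$ contains $\{(zb,z)\mid b\in(-1,1)^2,\ z\ge z_0\}$ for some $z_0$.

Let $\mathcal H$ be a hierarchy on $K$. The sets $\{g\mid\deg g\le10,\ g\circ\Psi\in C\}$, $C\in\mathcal H$, form a hierarchy on $\Psi(K)$. Take $f_a$ as in Example 4.4 (1), with $a$ general for this hierarchy. By Proposition 4.2, $(f_a\circ\Psi)^{\mathcal H}=-\infty$. But $f_a\circ\Psi\ge\|x\|^4$ is coercive.

(3) $\Rightarrow$ (1). Write $K=K_1\cup K_2$ with $K_1$ bounded and $\dim K_2\le2$. Relaxations can be intersected. So it suffices to find, on each $K_i$, a hierarchy certifying every polynomial with positive infimum on $K_i$.

On $K_1$ use all finite covers by finite charts, as in Section 2. A polynomial with positive infimum on $K_1$ is positive on the balls of some such cover, and Putinar's theorem applies.

For $K_2$, let $T\subseteq S^n$ be the closure of $\{(1,x)/\sqrt{1+\|x\|^2}\mid x\in K_2\}$. It is compact and semialgebraic, of dimension $\le2$. We claim that $T$ is a finite union of sets $\psi(V(\mathbb R))$, where $V$ is a surface as in (B) and $\psi$ is a morphism.

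By the finiteness theorem [2, Theorem 2.7.2], $T$ is a finite union of basic closed sets $\{g_i\ge0\}$. Each is the projection of the compact algebraic set $\{y_i^2=g_i\}$, which has dimension $\le2$. Resolve the singularities of each irreducible component of this set [8]. The resolution is quasi-projective. Its real points form a compact set, whose image contains the non-singular real points of the component. The singular points are covered by induction on dimension. A real quasi-projective variety has an affine open subset containing all its real points. Finally, pieces of dimension less than two can be multiplied by circles. This proves the claim.

If $f\in P_d$ is nonnegative on $K_2$, its homogenization $F$ of degree $2d$ is nonnegative on $T$. By (B), each $F\circ\psi$ is a sum of squares in $\mathbb R[V]$. Conversely, these identities imply $f\ge0$ on $K_2$. Bounding $d$ and the degrees of the squares gives the required hierarchy. ∎

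**Conclusions 5.2** (1) Outside the cases listed in Theorems 4.3 and 5.1, every hierarchy needs some assumption on the objective at infinity. For affinely invariant classes on $\mathbb R^n$, the weakest possible assumption is condition (3) of Theorem 2.3. Under it, $\mathcal L$ converges, using Lasserre's method on compact sets only.

(2) Marshall [14] also considers the bound $\bar f^{\rm sos}$, the infimum of $L(f)$ over all linear $L$ with $L(1)=1$ which are nonnegative on the quadratic module. For the solid cylinder $1-x^2-y^2\ge0$ in $\mathbb R^3$ the moment problem is solvable [11], so $\bar f^{\rm sos}=f^*$ for all $f$ by [14, Proposition 1.4]. By Theorem 5.1, the function $f\mapsto\bar f^{\rm sos}$ is then not the limit of any hierarchy.

(3) The negative results concern real coefficients, and relaxations which do not depend on the objective. They do not apply to the methods of [10] [16] [21]. Each single relaxation also fails on many rational inputs, since Proposition 4.2 requires only $\Delta(a)\ne0$.

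(4) Theorem 2.3 and Corollary 2.4 compare limits. They make no claim about the sizes of the semidefinite programs needed to approach those limits.
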